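\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\hm}{\widehat{\mu}_n}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hp}{\widehat{\phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\square$}
\begin{document}

\title{\textbf{An Oracle Inequality for the Mean of a Heavy-tailed Distribution: Efficient Bias Reduction without a Model for the Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We estimate the mean of a distribution with infinite variance by a ridge regression on a Hankel operator built from the empirical tail. The estimator satisfies a finite-sample oracle inequality against all sums of powers, of any length and with arbitrary real, complex or repeated exponents. It is asymptotically normal under a condition much weaker than the third-order condition of Brahimi \textit{et al.} (2012). For distinct real exponents its variance equals the information bound, although neither the number of terms nor any higher-order parameter is estimated. The estimator also handles tails with no expansion in powers. For Pareto mixtures of index $\alpha$ it attains the minimax exponent, which we show to be $\pi^{-1}\arccos(2/\alpha-1)$. A linear variant gives Gaussian confidence intervals at nearly this rate, in particular for log-gamma laws.
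\end{abstract}

\section{Introduction}

Consider independent copies $X_1,\dots,X_n$ of a non-negative random variable $X$ with distribution function (cdf) $F$, survival function $\Fb:=1-F$ and quantile function $Q$. Write $\Fb_n$ for the empirical survival function and $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics. Except in Theorem \ref{T1} and its applications, we assume that, for some $1<\alpha<2$,
\begin{equation}
\lim_{t\to\infty}\Fb(tx)/\Fb(t)=x^{-\alpha},\qquad x>0. \label{RV}
\end{equation}
Then $\mu:=\int_0^\infty\Fb(x)dx$ is finite and the variance is not. The sample mean has a non-Gaussian limit and an error of order $n^{1/\alpha-1+o(1)}$. Moment assumptions alone allow no better exponent (Devroye \textit{et al.}, 2016; see van Parys and Zwart, 2026, for sharp constants).

Peng (2001) used the shape of the tail to do better. Let $k=k_n$ be integers with $k\to\infty$ and $k/n\to0$, and put $u_n:=Q(1-k/n)$. His estimator $\hm^P$ replaces the $k$ largest observations by a fitted Pareto tail. If the relative error of the Pareto approximation beyond $u_n$ is $o(k^{-1/2})$, then
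\begin{equation}
\frac{n}{\sqrt k\,u_n}(\hm^P-\mu)\overset{d}{\to}\mathcal N\Big(0,\frac{\alpha}{(2-\alpha)(\alpha-1)^4}\Big). \label{peng}
\end{equation}
Johansson (2003) obtained a related result with a generalized Pareto fit. Since the rate in (\ref{peng}) improves with $k$, it pays to reduce the bias. Brahimi \textit{et al.} (2012) fit two terms $cx^{-\alpha}+dx^{-\beta}$ by the likelihood method of Peng and Qi (2004). Their main result, Theorem 2.4 of that paper, states asymptotic normality for larger $k$ under a third-order condition. Deme \textit{et al.} (2013) remove the second-order term for proportional hazard premiums, a family that contains the mean. These methods fix the form of the bias in advance and require it to decay like a power. The latter requirement excludes, for instance, the log-gamma laws.

Our estimator uses no model for the bias. Fix a threshold $u>0$ and a number $1\le p<2$, and set
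\[
b:=p/2,\qquad\kappa:=1-b .
\]
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $\mathbb H:=L^2(0,\infty)$. For a function $S$ on $[u,\infty)$ put
\[
f_S(t):=e^{bt}S(ue^t),\qquad\|S\|_{u,p}^2:=\|f_S\|^2=\int_1^\infty S(uy)^2y^{p-1}dy .
\]
Then $\int_u^\infty S=u\,\mathcal I(f_S)$, where $\mathcal I(f):=\int_0^\infty e^{\kappa t}f(t)dt$. For $f$ right-continuous, integrable and of bounded variation, and for $\phi\in\mathbb H$, define
\begin{gather*}
H_f\phi(t):=\int_{(t,\infty)}\phi(v-t)\,\{df(v)+\kappa f(v)dv\},\\
r_f(\phi):=f+H_f\phi,\qquad T_f(\phi):=\langle f+r_f(\phi),\phi\rangle .
\end{gather*}
The Hankel operator $H_f$ is bounded and self-adjoint, because it is an integral of the self-adjoint contractions $\phi\mapsto\phi(v-\cdot)\mathbf 1_{(0,v)}$ against a finite signed measure. When $S$ is a sum of powers, there is a $\phi$ with $r_{f_S}(\phi)=0$ and $T_{f_S}(\phi)=\mathcal I(f_S)$ (Lemma \ref{L2}). We learn such a $\phi$ from the data.

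For $0<\theta<1$ let
\[
S^{(\theta)}(x):=\frac{S(x)-S(x/\theta)}{1-\theta},\qquad S^{(0)}:=S .
\]
This operation preserves integrals over $(0,\infty)$. It is needed only to reach the optimal variance. Given $\eps>0$ and $0\le\theta<1$, let $\hf:=f_S$ with $S=\Fb_n^{(\theta)}$, and put
\begin{gather}
\hp:=\mathop{\rm argmin}_{\phi\in\mathbb H}\big\{\|r_{\hf}(\phi)\|^2+\eps^2\|\phi\|^2\big\}=-(H_{\hf}^2+\eps^2)^{-1}H_{\hf}\,\hf,\label{ridge}\\
\hm:=\int_0^u\Fb_n^{(\theta)}(x)dx+u\,T_{\hf}(\hp).\label{est}
\end{gather}

Several ingredients come from other fields. Formula (\ref{est}) is a regularized, continuous form of the transformation of Shanks (1955), applied to Winsorized means. Ridge regularization of such extrapolation schemes was studied in optimization by Scieur \textit{et al.} (2016). Learning a filter that reproduces an unknown sum of exponentials, and convolving filters with themselves, are ideas from signal denoising; see Juditsky and Nemirovski (2009), Harchaoui \textit{et al.} (2018) and Ostrovskii (2024). The product (\ref{newman}) below is of the type used by Zolotarev and by Newman (1964). Brown and Grabovsky (2024) found explicit power laws for a related deterministic problem, the extrapolation of completely monotone functions. Our contribution is the estimator (\ref{est}) and the upper and lower bounds for the mean.

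Section 2 states the results and Section 3 applies them to examples. The proofs occupy Section 4, and Section 5 contains closing notes. Five lemmas are collected in the Appendix.

\section{Main results}

Let $D:=-x\,d/dx$. Let $a_1,\dots,a_m$ be a list of complex numbers with $\re a_j>1$, invariant under conjugation. A \emph{power sum} with these exponents is a real solution $P$ of $\prod_j(D-a_j)P=0$. It is a combination of the functions $x^{-a_j}(\log x)^l$, with $l$ less than the multiplicity of $a_j$. We set
\[
\Lambda_p(P):=\prod_{j=1}^m\Big|\frac{a_j+1-p}{a_j-1}\Big| .
\]
The case $m=0$, where $P=0$ and $\Lambda_p=1$, is allowed.

\begin{theorem}\label{T1}
Let $u,p,\eps,\theta$ be non-random and $c_\theta:=1/(1-\sqrt\theta)$. For every $n$ and every cdf $F$ on $[0,\infty)$ with $V:=\E[(X/u)^p;X>u]<\infty$,
\begin{multline*}
\E|\hm-\mu|\le\sqrt{\frac{\E\min(X,u)^2}{n}}\\
+\inf_P\bigg\{c_\theta\int_u^\infty|\Fb-P|+5u\Lambda_p(P)^2\Big(c_\theta^2\,\frac{\|\Fb-P\|_{u,p}^2+V/n}{\eps}+\frac{\eps}{2-p}\Big)\bigg\},
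\end{multline*}
where the infimum is over all power sums.
\end{theorem}

The only price for using $P$ is the factor $\Lambda_p(P)^2$. Nothing else depends on its length, its coefficients or the spacing of its exponents. The same factor, with $p=\alpha$, appears in the lower bound of Theorem \ref{T3}.

We turn to asymptotic normality. Put $U(t):=Q(1-1/t)$. In its standard form, the third-order condition asks for $\rho_1=1-\beta/\alpha<0$, $\rho_2\le0$ and functions $A_1,A_2\to0$ of eventually constant sign such that, for $x>0$ and $t\to\infty$,
\begin{equation}
\frac1{A_2(t)}\bigg(\frac{\log\frac{U(tx)}{U(t)}-\frac{\log x}\alpha}{A_1(t)}-\frac{x^{\rho_1}-1}{\rho_1}\bigg)\to\int_1^xv^{\rho_1-1}\int_1^vw^{\rho_2-1}dw\,dv .\label{third}
\end{equation}
Brahimi \textit{et al.} (2012) assume in addition that
\begin{equation}
\sqrt k|A_1(n/k)|\to\infty,\qquad\sqrt kA_1^2(n/k)\to0,\qquad\sqrt k(A_1A_2)(n/k)\to0.\label{window}
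\end{equation}
We use the following condition instead.

\medskip\noindent\textbf{Condition (C).} There are $\gamma>1$, fixed exponents $a_1,\dots,a_m$ with $\re a_j\ge\alpha$, and power sums $P_n$ with these exponents, such that
\begin{equation}
\sqrt k\sup_{y\ge1/2}y^\gamma\Big|\frac nk\Fb(u_ny)-P_n(y)\Big|\to0\qquad\text{and}\qquad\sqrt k\,s_n\to\infty .\label{C}
\end{equation}
Here $s_n$ is the least singular value of $M_n:=\big((D^{i+j}P_n)(1)\big)_{0\le i,j<m}$.

\medskip
If the exponents are distinct and $P_n(y)=\sum_jc_{jn}y^{-a_j}$, the Vandermonde factorization of $M_n$ gives $s_n\asymp\min_j|c_{jn}|$. By Lemma \ref{L5}, conditions (\ref{third}) and (\ref{window}) imply (C) with $m=2$ and $(a_1,a_2)=(\alpha,\beta)$.

Let $\widehat\alpha$ be any consistent estimator of $\alpha$, and let $L=L_n\to\infty$ satisfy
\begin{equation}
\begin{gathered}
L^8=O(\sqrt k\,s_n),\qquad L^2(\widehat\alpha-\alpha)=o_p(1),\\
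\int_1^\infty\Fb(u_ny)\,y^{\alpha-1-1/(2L^2)}dy=O(L^2k/n).
\end{gathered}\label{L}
\end{equation}
These conditions hold whenever $L$ grows slowly enough. For the last one, note that for fixed $L$ the integral is asymptotic to $2L^2k/n$ by Karamata's theorem. We take
\begin{equation}
u=X_{n-k,n},\qquad p=\widehat\alpha-L^{-2},\qquad\theta=1-1/L,\qquad\eps=L^5\sqrt k/n .\label{tune}
\end{equation}
These values are admissible with probability tending to one; otherwise $\hm$ is defined arbitrarily.

\begin{theorem}\label{T2}
Assume (\ref{RV}), (C), (\ref{L}) and (\ref{tune}). Then, for the function $\zeta$ defined in (\ref{zeta}),
\[
\frac n{\sqrt k\,u_n}(\hm-\mu)=\frac1{\sqrt k}\sum_{i=1}^n\big\{\zeta(X_i/u_n)-\E\zeta(X/u_n)\big\}+o_p(1)\overset d\to\mathcal N(0,\sigma^2),
\]
where
\begin{equation}
\sigma^2:=\frac\alpha{2-\alpha}\prod_{j=1}^m\Big|\frac{a_j+1-\alpha}{a_j-1}\Big|^4.\label{var}
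\end{equation}
\end{theorem}

Confidence intervals require neither $m$ nor the exponents.

\begin{corollary}\label{Cor}
Under the same assumptions, with $\widehat\sigma:=\sqrt{p/(2-p)}\,\{1+(2-p)\|\hp\|^2\}$,
\[
\frac{n(\hm-\mu)}{\widehat\sigma\sqrt k\,X_{n-k,n}}\overset d\to\mathcal N(0,1).
\]
\end{corollary}

For $m=1$, (\ref{var}) is the variance in (\ref{peng}). The next theorem shows that knowing $m$ would not help.

\begin{theorem}\label{T3}
Let $\Fb(x)=\sum_{j=1}^mc_jx^{-a_j}$ for large $x$, with $\alpha=a_1<\dots<a_m$ and all $c_j\ne0$, and let $\sqrt k\,u_n^{\alpha-a_m}\to\infty$. There are cdf's $F_{n,h}$, $h\in\mathbb R$, with means $\mu_{n,h}$ and $F_{n,0}=F$, having the following properties.

(a) For each $h$ and large $n$, $\Fb_{n,h}$ is a power sum with $m$ exponents on $[u_n,\infty)$.

(b) For all estimators $\mu_n^\circ$ and all bounded, continuous, non-decreasing $\ell\ge0$,
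\[
\sup_{\mathcal H}\liminf_{n\to\infty}\max_{h\in\mathcal H}\E_{F_{n,h}}\ell\Big(\frac{n|\mu_n^\circ-\mu_{n,h}|}{\sqrt k\,u_n}\Big)\ge\E\,\ell\big(|\mathcal N(0,\sigma^2)|\big),
\]
where $\mathcal H$ runs over the finite subsets of $\mathbb R$.

(c) The estimator of Theorem \ref{T2} attains this bound.
\end{theorem}

We now consider tails that need not have an expansion in powers. Suppose that $\Fb$ is smooth on $(x_0,\infty)$ and
\begin{equation}
W(D)\Fb(x)=\int_{[\beta,\infty)}x^{-s}\nu(ds),\qquad x>x_0,\label{M}
\end{equation}
where $\beta\ge\alpha$, $\nu$ is a positive measure, and $W\neq0$ is a real polynomial whose zeros have real part greater than $1$. Let $\mathcal M(\alpha,\beta)$ be the class of Pareto mixtures $\Fb(x)=\int x^{-s}\nu(ds)$, $x\ge1$, where $\nu$ is a probability on $\{\alpha\}\cup[\beta,\infty)$ with $\nu\{\alpha\}\ge1/2$. Define
\[
\lambda(p):=\frac1\pi\arccos\frac{2-p}{2\beta-p}.
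\]

\begin{theorem}\label{T4}
Let $\theta=0$.

(a) Assume (\ref{RV}) and (\ref{M}). For fixed $u>x_0$ and $p\in[1,\alpha)$, and $\eps=n^{-1/2}$, we have $\E|\hm-\mu|=O(n^{-\lambda(p)})$.

(b) Fix $u>1$ and take $p=\alpha-1/\log n$, $\eps=(\log n/n)^{1/2}$. There are $c,C>0$ such that, for large $n$,
\[
c\,n^{-\lambda(\alpha)}\le\inf_{\mu_n^\circ}\sup_{\mathcal M(\alpha,\beta)}\E|\mu_n^\circ-\mu|\le\sup_{\mathcal M(\alpha,\beta)}\E|\hm-\mu|\le C\Big(\frac{\log n}n\Big)^{\lambda(\alpha)} .
\]
\end{theorem}

The estimator depends on none of $W$, $\beta$ and $\nu$. In the hardest case, $\beta=\alpha$, a linear estimator gives a normal limit at nearly the optimal rate, even for signed mixtures. For $0<\eta<1$ let
\begin{equation}
B_\eta(z):=\prod_{j\ge0}\frac{\cosh v_j-z}{\cosh v_j+z},\qquad v_j:=\frac{\pi^2(2j+1)}{4\log(1/\eta)},\label{newman}
\end{equation}
and, for $1<p<2$,
\[
\Theta(s):=\frac{B_\eta(s/b-1)}{B_\eta(1/b-1)},\qquad\chi(y):=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\frac{\Theta(s)\,y^s}{s(1-s)}\,ds .
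\]

\begin{theorem}\label{T5}
Suppose that
\begin{equation}
\Fb(x)=\sum_{l=0}^N(\log x)^l\int_{[\alpha,\infty)}x^{-s}\nu_l(ds),\qquad x>x_0,\label{N}
\end{equation}
with signed measures $\nu_l$ and absolutely convergent integrals. Fix $u>x_0$ and suppose that $F'$ is positive on $[u,\infty)$ and regularly varying with index $-\alpha-1$. Let $0<\delta<1/4$ and $\eta=n^{-1/2-\delta}$, and let $\widetilde\mu_n$ and $\widetilde s_n$ be the sample mean and standard deviation of the $u\chi(X_i/u)$. There is $p_0(\alpha,\delta)<\alpha$ such that, for each $p\in(p_0,\alpha)$,
\[
\frac{\sqrt n(\widetilde\mu_n-\mu)}{\widetilde s_n}\overset d\to\mathcal N(0,1),\qquad\frac{\widetilde s_n}{\sqrt n}=O_p\big(n^{-\pi^{-1}\arccos(2/\alpha-1)+\delta}\big).
\]
\end{theorem}

\section{Illustrative examples}

\begin{example}\rm
Let $\Fb$ have an asymptotic expansion $\sum_jc_jx^{-a_j}$ with $c_j\ne0$ and $\alpha=a_1<a_2<\dots\to\infty$. The Fr\'echet, Burr and absolute Student laws are of this kind. Take
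\[
k=[n^\tau],\qquad L=\log\log n,\qquad\widehat\alpha=\log(n/k)/\log X_{n-k,n},
\]
with $0<\tau<1$, and put $a^*:=\alpha(2-\tau)/(2-2\tau)$. If $a^*$ is not an exponent, then (C) and (\ref{L}) hold with the exponents $a_j<a^*$. Theorem \ref{T2} gives a normal limit at the rate $n^{-1/2+(1-\tau)(1/\alpha-1/2)}$. For the Fr\'echet law, (\ref{window}) confines $\tau$ to $(2/3,4/5)$. Here every $\tau$ other than $2/3,4/5,6/7,\dots$ is allowed.

The same tuning works, for every $\tau$, for the product of two independent Pareto variables, whose tail is $x^{-\alpha}(1+\alpha\log x)$. The exponents are then $(\alpha,\alpha)$ and $s_n\asymp(\log n)^{-2}$.
\end{example}

\begin{example}\rm
Apply Theorem \ref{T1} with $\theta=0$, $\eps=n^{-1/2}$ and fixed $u\ge1$, $p<\alpha$. For the Fr\'echet law, the first $m=\lceil\log n\rceil$ terms of the exponential series leave errors $O(1/m!)$ and have $\Lambda_p=O(m^{(2-p)/\alpha})$. Hence
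\[
\E|\hm-\mu|=O\big(n^{-1/2}(\log n)^{2(2-p)/\alpha}\big),
\]
with no sample fraction to choose.

Next let $\Fb(x)=x^{-\alpha}g(\log x)$ for $x\ge u$, where $g$ is an unknown function with an unknown period $T$, as for the generalized St.\ Petersburg laws. Condition (\ref{RV}) now fails unless $g$ is constant. The Fourier sums of $g$ give power sums with exponents $\alpha+2\pi ij/T$ whose errors tend to zero. Euler's product for $\sinh$ shows that all of them satisfy
\[
\Lambda_p\le\frac{\sinh((\alpha+1-p)T/2)}{\sinh((\alpha-1)T/2)} .
\]
So the same estimator has $\E|\hm-\mu|=O(n^{-1/2})$.
\end{example}

\begin{example}\rm
Suppose that $\Fb(x)\le Cx^{-\alpha}$ and $|\Fb(x)-P(x)|\le Cx^{-\beta}$ for $x\ge1$, where $\beta>\alpha$ and $P$ has at most $m$ exponents, with real parts at least $\alpha$. Then $\Lambda_p(P)\le((\alpha+1-p)/(\alpha-1))^m$. With $\theta=0$, fixed $p<\alpha$, $u=n^{1/(2\beta-\alpha)}$ and $\eps=u^{-\beta}$, Theorem \ref{T1} gives $\E|\hm-\mu|=O(n^{-(\beta-1)/(2\beta-\alpha)})$. This holds uniformly over the class, even where coefficients vanish or exponents collide.
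\end{example}

\begin{example}\rm
The log-gamma law with shape $\varsigma>0$ has
\[
\Fb(e^t)=c\,e^{-\alpha t}\int_0^\infty(t+v)^{\varsigma-1}e^{-\alpha v}dv .
\]
For an integer $N\ge\varsigma$, the function $t\mapsto(t+v)^{\varsigma-1-N}$ is completely monotone. Differentiating $N$ times gives (\ref{M}) with $\beta=\alpha$ and $W(s)=\pm(s-\alpha)^N$. Expanding the factor $(t+v)^N$ gives (\ref{N}). The table compares the exponent of the sample mean with the one approached in Theorems \ref{T4} and \ref{T5}.
\begin{center}
\begin{tabular}{lccc}\hline
$\alpha$&1.2&1.5&1.7\\\hline
$1-1/\alpha$&0.167&0.333&0.412\\
$\pi^{-1}\arccos(2/\alpha-1)$&0.268&0.392&0.444\\\hline
\end{tabular}
\end{center}
\end{example}

\section{Proofs}

The letters $c,C$ denote positive constants. For $\phi\in\mathbb H$ with Laplace transform $\mathcal L\phi$, put
\[
\Pi_\phi(z):=1-(z-\kappa)\mathcal L\phi(z),\qquad\mathcal R_f(\phi):=\mathcal I(f)-T_f(\phi).
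\]
Both $r_f$ and $\mathcal R_f$ are linear in $f$, and we extend them linearly to complex $f$. Direct substitution shows that, for $f(t)=e^{-zt}$ with $\re z>\kappa$,
\begin{equation}
r_f(\phi)=\Pi_\phi(z)f,\qquad\mathcal R_f(\phi)=\frac{\Pi_\phi(z)^2}{z-\kappa}.\label{exp}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Fix $P$ and put $\Lambda:=\Lambda_p(P)$. The function $P^{(\theta)}$ is a power sum with the same exponents. Let $q:=f_{P^{(\theta)}}$ and $d:=\|\hf-q\|$, and let $\phi^*,\psi$ be given by Lemma \ref{L2}. That lemma yields
\[
\|r_{\hf}(\phi^*)\|\le\Lambda d,\qquad\|\phi^*\|\le\frac\Lambda{\sqrt{2-p}},\qquad|T_{\hf}(\phi^*)-\mathcal I(q)|\le\frac{\Lambda^2d}{\sqrt{2-p}} .
\]
By Lemma \ref{L3} with $w=0$,
\[
|T_{\hf}(\hp)-\mathcal I(q)|\le2\eps\Lambda^2\Big(\frac d\eps+\frac1{\sqrt{2-p}}\Big)^2+\frac{\Lambda^2d}{\sqrt{2-p}}\le5\Lambda^2\Big(\frac{d^2}\eps+\frac\eps{2-p}\Big).
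\]
Since $\mu=\int_0^\infty\Fb^{(\theta)}$,
\[
\hm-\mu=\int_0^u(\Fb_n-\Fb)^{(\theta)}+u\{T_{\hf}(\hp)-\mathcal I(q)\}+\int_u^\infty(P-\Fb)^{(\theta)} .
\]
The first term is the centered average of the variables $\{\min(X_i,u)-\min(\theta X_i,u)\}/(1-\theta)$, which lie in $[0,\min(X_i,u)]$. A change of variables gives $\|S^{(\theta)}\|_{u,p}\le c_\theta\|S\|_{u,p}$ and $\int_u^\infty|S^{(\theta)}|\le c_\theta\int_u^\infty|S|$ for all $S$. Finally, $\operatorname{Var}\Fb_n(x)\le\Fb(x)/n$ implies
\[
\E d^2\le c_\theta^2\big(\|\Fb-P\|_{u,p}^2+V/n\big).
\]
Taking expectations proves the theorem.\eop

\subsection{Proof of Theorem \ref{T2} and Corollary \ref{Cor}}

\textbf{Step 1: the threshold and the noise.} We have $\Fb(u_n)\le k/n\le\Fb(u_n-)$, so (\ref{C}) gives $P_n(1)=1+o(k^{-1/2})$. By (\ref{RV}), $P_n(y)\to y^{-\alpha}$ locally uniformly on $[1/2,\infty)$. The $P_n$ lie in a fixed finite-dimensional space, so their derivatives converge too. In particular $s_n=O(1)$ and $L=O(k^{1/16})$. For fixed $x$ it also follows that
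\[
n\Fb\big(u_n(1+x/\sqrt k)\big)=k-(\alpha x+o(1))\sqrt k .
\]
Chebyshev's inequality for the number of exceedances now gives $\xi:=u/u_n=1+O_p(k^{-1/2})$. We work on the event that $1/2\le\xi\le2$ and $1\le p\le p_n:=\alpha-1/(2L^2)$, whose probability tends to one.

Put $P(x):=(k/n)P_n(x/u_n)$ and $Z_n(y):=nk^{-1/2}(\Fb_n-\Fb)(u_ny)$. Then $\E Z_n(y)^2\le(n/k)\Fb(u_ny)$, and by (\ref{L})
\[
\|\Fb_n-\Fb\|_{u,p}^2\le\|\Fb_n-\Fb\|_{u,p_n}^2\le\frac{4k}{n^2}\int_{1/2}^\infty Z_n(y)^2y^{p_n-1}dy=O_p(L^2k/n^2).
\]
Also $\|\Fb-P\|_{u,p}=o(\sqrt k/n)$ by (\ref{C}), and $c_\theta\le2L$. With $q:=f_{P^{(\theta)}}$ we obtain
\begin{equation}
d:=\|\hf-q\|=O_p(L^2\sqrt k/n).\label{d}
\end{equation}

\noindent\textbf{Step 2: replacing $\hp$ by $\phi^*$.} Let $\phi^*,\psi$ be given by Lemma \ref{L2}. Let $E_0,\dots,E_{m-1}$ be the power sums with exponents $a_j$ such that $(D^lE_i)(1)=\mathbf 1_{\{i=l\}}$ for $l<m$. Expanding in each variable gives
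\[
P_n(xy)=\sum_{i,j}(M_n)_{ij}E_i(x)E_j(y).
\]
The kernel of $H_q$ is $e^{b(t+v)}\big((1-D)P^{(\theta)}\big)(ue^{t+v})$. Hence $H_q$ maps the span of the functions $e^{bt}E_i(e^t)$ into itself, with matrix $(k/n)M_nG$, where
\[
G_{jl}=\int_1^\infty\big((1-D)E_j^{(\theta)}\big)(\xi y)\,E_l(y)\,y^{p-1}dy .
\]
These entries converge in probability to $\int_1^\infty((1-D)DE_j)(y)E_l(y)y^{\alpha-1}dy$. The limit matrix is invertible, because $(1-D)D$ is an automorphism of the span of the $E_j$.

The function $\phi^*$ lies in the span of the $e^{bt}E_i(e^t)$, with coordinates continuous in $p$. Therefore $\phi^*=H_qw$ for some $w$ in that span with coordinates $O_p(n/(ks_n))$. The same bound holds for $\|w\|$ and for the norm of the operator $C_w$ of Lemma \ref{L2}. By that lemma,
\[
\phi^*=H_{\hf}w+C_w^*(q-\hf),\qquad\|r_{\hf}(\phi^*)\|\le\Lambda_p(P)\,d .
\]
By (\ref{d}) and (\ref{L}), Lemma \ref{L3} applies with
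\[
\Delta=O_p\Big(L^{-3}+\frac{L^5}{\sqrt k\,s_n}+\frac{L^2}{\sqrt k\,s_n}\Big)=O_p(L^{-3}).
\]
It follows that
\begin{equation}
\|\hp-\phi^*\|=o_p(1),\qquad T_{\hf}(\hp)-T_{\hf}(\phi^*)=O_p(L^{-1}\sqrt k/n).\label{close}
\end{equation}

\noindent\textbf{Step 3: the bias.} Define
\begin{equation}
K_p(y):=\begin{cases}1,&y\le1,\\y^{-\kappa}\psi(\log y),&y>1,\end{cases}\qquad\zeta(y):=yK_\alpha(y).\label{zeta}
\end{equation}
On $(1,\infty)$, $K_p$ is a combination of the functions $y^{p-1-a_j}(\log y)^l$. Its coefficients are smooth in $p$, since the differences between the poles of $\mathcal L\psi$ do not depend on $p$. Thus, for $y>1$ and $1\le p\le\alpha$,
\begin{equation}
|K_p(y)|+|yK_p'(y)|+|\partial_pK_p(y)|\le Cy^{-3/4}.\label{K}
\end{equation}
Let $J:=K_p-1$. By (\ref{close}) and Lemma \ref{L2},
\begin{multline}
\hm-\mu=\int_0^\infty(\Fb_n-\Fb)^{(\theta)}(x)K_p(x/u)dx\\
+\int_u^\infty(\Fb-P)^{(\theta)}(x)J(x/u)dx+o_p(u_n\sqrt k/n).\label{dec}
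\end{multline}
The second integral equals
\[
u\int_1^\infty(\Fb-P)(uy)\,\frac{J(y)-\theta J(\theta y)}{1-\theta}\,dy .
\]
The fraction is $O(L)$ on $(1,1/\theta]$, an interval of length $O(1/L)$. On $(1/\theta,\infty)$ it is bounded, by (\ref{K}) and the mean value theorem for $yJ(y)$. By (\ref{C}), the integral is $o(u_n\sqrt k/n)$.

\medskip\noindent\textbf{Step 4: the limit.} After multiplication by $n/(\sqrt k\,u_n)$, the first integral in (\ref{dec}) becomes $\int_0^\infty Z_n^{(\theta)}(y)K_p(y/\xi)dy$. The function $K_p(\cdot/\xi)-K_\alpha$ vanishes on $(0,1/2)$. By (\ref{K}), its $L^2$ norm is
\[
O(|\xi-1|^{1/2}+|p-\alpha|)=O_p(k^{-1/4}+L^{-2}).
\]
The norm of $Z_n^{(\theta)}$ in $L^2(1/2,\infty)$ is $O_p(L)$. So we may replace $K_p(\cdot/\xi)$ by $K_\alpha$ with an error $o_p(1)$. Now
\[
\int_0^\infty Z_n^{(\theta)}K_\alpha=\frac1{\sqrt k}\sum_{i=1}^n\big\{\zeta_\theta(X_i/u_n)-\E\zeta_\theta(X/u_n)\big\},\qquad\zeta_\theta(y):=\frac1{1-\theta}\int_{\theta y}^yK_\alpha .
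\]
As $\theta\to1$, $\zeta_\theta\to\zeta$ locally uniformly off $y=1$, and $|\zeta_\theta(y)|+|\zeta(y)|\le C\min(y,y^{1/4})$. The measures $(n/k)\mathbf P(X/u_n\in dy)$ converge vaguely on $(0,\infty)$ to $\alpha y^{-\alpha-1}dy$. Karamata's theorem controls the contributions near $0$ and $\infty$. Hence, with all functions evaluated at $X/u_n$,
\[
\frac nk\E(\zeta_\theta-\zeta)^2\to0,\qquad\frac nk\E|\zeta|^3=O(1),\qquad\frac nk(\E\zeta)^2=O\Big(\frac n{ku_n^2}\Big)\to0 .
\]
In the same way, using Lemma \ref{L2} with $p=\alpha$,
\[
\frac nk\E\zeta^2\to\int_0^\infty\zeta(y)^2\alpha y^{-\alpha-1}dy=\alpha\Big(\frac1{2-\alpha}+\|\psi\|^2\Big)=\sigma^2 .
\]
This proves the representation, and Lyapunov's theorem gives the normal limit. The corollary follows from (\ref{close}), the identity $1+(2-p)\|\phi^*\|^2=\Lambda_p(P)^2$, and $(\xi,p)\to(1,\alpha)$ in probability.\eop

\subsection{Proof of Theorem \ref{T3}}

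Condition (C) holds with $s_n\asymp u_n^{\alpha-a_m}$. On $y>1$, the variable $X/u_n$ has density $(k/n)\sum_jd_{jn}y^{-a_j-1}$, where $d_{1n}\to\alpha$, $d_{jn}\to0$ for $j\ge2$, and $\sqrt k|d_{jn}|\to\infty$ for all $j$. The poles of $\mathcal L\psi$ are at most double, so there are real $\gamma_j,\gamma_j'$ with
\begin{equation}
\alpha y^{-\alpha-1}\zeta(y)=\sum_j(\gamma_j+\gamma_j'\log y)y^{-a_j-1},\qquad y>1.\label{tangent}
\end{equation}
Under $F_{n,h}$, let $X/u_n$ have on $y>1$ the density
\[
\frac kn\sum_j\Big(d_{jn}+\frac{h\gamma_j}{\sqrt k}\Big)y^{-a_j-1+h\gamma_j'/(\sqrt k\,d_{jn})} .
\]
On $y\le1$, multiply its law under $F$ by $1+hy/\sqrt k-t_n$, where $t_n$ makes the total mass one. For large $n$ the displayed density is positive, because its first term dominates.

Fix $0<\delta<\alpha-1$. By Taylor's formula,
\[
\frac{dF_{n,h}}{dF}(u_ny)=1+\frac h{\sqrt k}\zeta(y)+R_n(y),
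\]
where $R_n(y)=o(k^{-1/2})y^\delta$ uniformly on $y>1$ and $R_n=-t_n$ on $y\le1$. Since $|\zeta(y)|\le Cy$, we have $t_n=O(k^{-1/2}/u_n)$. Thus $F_{n,h}$ is a cdf for large $n$, and (a) holds. (For the remaining $n$, set $F_{n,h}=F$.)

Moreover $n\E R_n(X/u_n)^2\to0$. Let $S_n$ be the normalized sum in Theorem \ref{T2}. Expanding the logarithm and using the moment bounds of Step 4, we find that the log-likelihood ratio of the sample is
\[
hS_n-h^2\sigma^2/2+o_p(1).
\]
The bounds on $R_n$ also give
\[
\frac n{\sqrt k\,u_n}(\mu_{n,h}-\mu)\to h\int_0^\infty y\zeta(y)\alpha y^{-\alpha-1}dy .
\]
By the definition of $\psi$, for $s>1$,
\[
\int_1^\infty(y-\zeta(y))y^{-s-1}dy=\frac{\Pi_{\phi^*}(s-\alpha/2)^2}{s-1}.
\]
This has a double zero at every $a_j$. By (\ref{tangent}), and since $\zeta(y)=y$ for $y\le1$, we get $\int_0^\infty(y-\zeta)\zeta\,\alpha y^{-\alpha-1}dy=0$. The normalized shift of the mean therefore tends to $h\sigma^2$.

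The experiment is thus locally asymptotically normal with information $\sigma^2$, and the parameter has derivative $\sigma^2$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk below by that of a centered normal error whose variance is the squared derivative divided by the information. This is (b). By Theorem \ref{T2} and Le Cam's third lemma, $n(\hm-\mu_{n,h})/(\sqrt k\,u_n)$ converges to $\mathcal N(0,\sigma^2)$ under each $F_{n,h}$. This is (c).\eop

\subsection{Proof of Theorem \ref{T4}}

\textbf{Step 1: comparison with an arbitrary $\phi$.} Let $f:=f_{\Fb}$. The function $\hf$ is the average of $n$ independent copies of $g(t):=e^{bt}\mathbf 1_{\{t<Y\}}$, where $Y:=\log(X/u)$, and $\E g=f$. We have $g=0$ if $Y\le0$, and otherwise $\|g\|\le e^{bY}$ and $\|H_g\|\le3e^{bY}$. So for non-random $\phi$,
\[
\E\|r_{\hf}(\phi)-r_f(\phi)\|^2\le C(1+\|\phi\|^2)\frac Vn,\qquad\E|T_{\hf}(\phi)-T_f(\phi)|\le C(1+\|\phi\|^2)\sqrt{\frac Vn}.
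\]
In both parts of the theorem $V/n\le C\eps^2$; in (b) this follows from $\E X^p\le\alpha/(\alpha-p)$. Lemma \ref{L3} with $w=0$ then gives
\begin{equation}
\E|\hm-\mu|\le C\big\{|\mathcal R_f(\phi)|+\eps^{-1}\|r_f(\phi)\|^2+\eps(1+\|\phi\|^2)\big\}.\label{gen}
\end{equation}
It remains to find $\phi$ for which the right side is $O(\eps^{2\lambda(p)})$.

\medskip\noindent\textbf{Step 2: positive mixtures.} Let $z_*:=\beta-b>\kappa$ and $f_1(t):=\int e^{-zt}\mathsf m(dz)$, where $\mathsf m$ is a positive measure on $[z_*,\infty)$ with finite moments. By (\ref{exp}),
\[
\mathcal R_{f_1}(\phi)=\int\frac{\Pi_\phi(z)^2}{z-\kappa}\,\mathsf m(dz).
\]
This is a non-negative convex quadratic in $\phi$, with gradient $-2r_{f_1}(\phi)$. Hence $\mathcal R_{f_1}(\phi)+\eps\|\phi\|^2$ has a minimizer $\phi_1$, and $r_{f_1}(\phi_1)=\eps\phi_1$.

Compare $\phi_1$ with the function that Lemma \ref{L1} associates with $B(z)=B_\eta(z/z_*)$, where $\eta=\sqrt\eps$. By Lemma \ref{L4},
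\begin{equation}
\mathcal R_{f_1}(\phi_1)+\eps\|\phi_1\|^2\le\frac{C\eps}{B_\eta(\kappa/z_*)^2}\le C\eps^{1-\frac2\pi\arcsin(\kappa/z_*)}=C\eps^{2\lambda(p)}.\label{pos}
\end{equation}
The same bound holds for $\eps^{-1}\|r_{f_1}(\phi_1)\|^2=\eps\|\phi_1\|^2$. By linearity in $f_1$, these bounds hold in absolute value for a negative measure $\mathsf m$ as well.

\medskip\noindent\textbf{Step 3: removing $W$.} Let $N:=\deg W$ and
\[
\Pi_0(z):=\frac{W(z+b)}{W(1)}\Big(\frac{1+\kappa}{1+z}\Big)^N .
\]
This function is bounded on $\re z\ge0$, and $\Pi_0(\kappa)=1$. Solving the differential equation (\ref{M}) shows that $\Fb(ue^t)$ and all its derivatives are $O(e^{-\gamma't})$ for some $\gamma'>1$. For $1<\gamma<\gamma'$, the function $e^{(\gamma-b)t}f(t)$ therefore extends to a Schwartz function on $\mathbb R$. By Fourier inversion, $f(t)=\int e^{-zt}\mathsf n(dz)$ for $t\ge0$, where $\mathsf n$ is a complex measure with finite moments on the line $\re z=\gamma-b>\kappa$.

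Put $f_i(t):=\int\Pi_0(z)^ie^{-zt}\mathsf n(dz)$ for $i=1,2$. With $\partial=d/dt$,
\[
(1-\partial)^Nf_1=\frac{(1+\kappa)^N}{W(1)}W(b-\partial)f=\frac{(1+\kappa)^N}{W(1)}\int u^{-s}e^{-(s-b)t}\nu(ds).
\]
The equation $(1-\partial)^Ng=0$ has no non-zero bounded solution on $[0,\infty)$. So $f_1$ has the form treated in Step 2, with $\mathsf m$ of one sign and of mass at most $C\int u^{-s}\nu(ds)$. The same argument gives $f_2(t)=\int\Pi_0(z)e^{-zt}\mathsf m(dz)$.

Define $\phi$ by $\mathcal L\phi=(1-\Pi_0)/(z-\kappa)+\Pi_0\mathcal L\phi_1$. Then $\Pi_\phi=\Pi_0\Pi_{\phi_1}$ and $\|\phi\|\le C(1+\|\phi_1\|)$. By (\ref{exp}) and Fubini's theorem,
\[
r_f(\phi)=r_{f_1}(\phi_1),\qquad|\mathcal R_f(\phi)|=|\mathcal R_{f_2}(\phi_1)|\le C|\mathcal R_{f_1}(\phi_1)| .
\]
Together with (\ref{gen}) and (\ref{pos}), this proves (a).

The constants in Steps 2 and 3 are uniform in $p\in[1,\alpha]$ and depend on $\nu$ only through a bound on $\int u^{-s}\nu(ds)$. Members of $\mathcal M(\alpha,\beta)$ satisfy (\ref{M}) with $W(s)=s-\alpha$ and the measure $(s-\alpha)\nu(ds)$, for which this integral is uniformly bounded. Since $\lambda(p)=\lambda(\alpha)+O(1/\log n)$, the upper bound in (b) follows.

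\medskip\noindent\textbf{Step 4: the lower bound.} Now put $z_*:=\beta-\alpha/2$, $s(v):=\alpha/2+z_*\cosh v$ and $\omega:=\pi^{-1}\log n$. Let $\nu_\pm$ be the image under $s(\cdot)$ of $c(1\pm\cos\omega v)s(v)^{-1}dv$ on $(0,\infty)$, completed to a probability by an atom at $\alpha$. For a small fixed $c$, both mixtures belong to $\mathcal M(\alpha,\beta)$. The corresponding densities $g_\pm$ of $\log X$ are at least $\alpha e^{-\alpha t}/2$, and
\[
g_+(t)-g_-(t)=2c\,e^{-\alpha t/2}\mathcal K(z_*t)-\varpi\alpha e^{-\alpha t},\qquad\mathcal K(t):=\int_0^\infty e^{-t\cosh v}\cos\omega v\,dv,
\]
where $\varpi$ is the integral of the first term. Taking $(v\pm w)/2$ as new variables gives
\[
\int_0^\infty\mathcal K^2=\frac14\iint_{\mathbb R^2}\frac{e^{i\omega(v+w)}\,dv\,dw}{\cosh v+\cosh w}=\frac14\int_{\mathbb R}\frac{e^{2i\omega x}dx}{\cosh x}\int_{\mathbb R}\frac{dy}{\cosh y}=\frac{\pi^2}{4\cosh\pi\omega}.
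\]
Hence $\varpi=O(n^{-1/2})$ and $\int(g_+-g_-)^2/g_-=O(1/n)$. The laws of the two samples therefore have bounded Kullback--Leibler divergence.

Write $\lambda=\lambda(\alpha)<1/2$. Then $s(v)-1=z_*(\cosh v-\cos\pi\lambda)$. Up to a term $O(n^{-1/2})$, the two means differ by the classical integral
\[
\frac{2c}{z_*}\int_0^\infty\frac{\cos\omega v\,dv}{\cosh v-\cos\pi\lambda}=\frac{2c}{z_*}\cdot\frac{\pi\sinh(\pi\omega(1-\lambda))}{\sin(\pi\lambda)\sinh(\pi\omega)}\asymp n^{-\lambda}.
\]
Le Cam's two-point inequality finishes the proof.\eop

\subsection{Proof of Theorem \ref{T5}}

Let $\Lambda:=1/B_\eta(2/p-1)$. By Lemma \ref{L4}, $\Lambda\asymp\eta^{-(2/\pi)\arcsin(2/p-1)}$. We have $|\Theta|\le\Lambda$ on $\re s\ge b$. Inspecting each factor of (\ref{newman}) gives $|\Theta|\le\Lambda/B_\eta(1/2)\le C\Lambda\eta^{-1/3}$ on $\re s\ge b/2$. Integrating along these two lines, we obtain $|\chi(y)|\le C\Lambda y^{p/2}$ and $|\chi(y)|\le C\Lambda\eta^{-1/3}y^{p/4}$. Since $\E X^p<\infty$,
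\begin{equation}
\E\chi(X/u)^2\le C\Lambda^2,\qquad\E\chi(X/u)^4\le C\Lambda^4\eta^{-4/3}.\label{mom}
\end{equation}
Closing the contour to the right shows that $\chi(y)=y$ for $y\le1$ and, after Fubini's theorem, that
\begin{equation}
\int_1^\infty\chi(y)y^{-s-1}dy=\frac1{s-1}-\frac{\Theta(s)}{s(s-1)},\qquad s>b,\ s\ne1.\label{mel}
\end{equation}
Fix a small $\iota>0$, depending only on $\alpha$ and $\delta$. By (\ref{N}) and (\ref{mel}),
\[
\mu-\E\widetilde\mu_n=u\sum_{l=0}^N\int\Big(-\frac d{ds}\Big)^l\Big\{\frac{u^{-s}\Theta(s)}{s-1}\Big\}\nu_l(ds).
\]
On $[1,\infty)$ we have $|B_\eta|\le C\eta$ by Lemma \ref{L4}, and $|B_\eta^{(M)}|\le M!$ by Cauchy's estimate. The Landau--Kolmogorov inequality on a half-line states that $\|g^{(l)}\|_\infty\le C_M\|g\|_\infty^{1-l/M}\|g^{(M)}\|_\infty^{l/M}$ for $l<M$. Taking $M>N/\iota$, we get
\[
|\mu-\E\widetilde\mu_n|\le C\Lambda\eta^{1-\iota}.
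\]

Next take $s=\alpha-p/2>\alpha/2$ in (\ref{mel}). If $p$ is close enough to $\alpha$, then $s<1$, and Lemma \ref{L4} gives $\Theta(s)\ge c\Lambda\eta^\iota$. The integral $\int_1^\infty y^{-2s-2}F'(uy)^{-1}dy$ is finite. So the Cauchy--Schwarz inequality yields $\{\E\chi(X/u)^2\}^{1/2}\ge c\Lambda\eta^\iota-C$. For small $\iota$ we have $\Lambda\eta^\iota\to\infty$ and $\Lambda\eta^{1-\iota}\to0$. Thus $\E\chi(X/u)$ is bounded, and the standard deviation $\sigma_n$ of $\chi(X/u)$ is at least $c\Lambda\eta^\iota$.

Since $\eta=n^{-1/2-\delta}$ with $0<\delta<1/4$, for small $\iota$ we obtain
\[
\frac{\sqrt n\,|\mu-\E\widetilde\mu_n|}{\sigma_n}\le C\sqrt n\,\eta^{1-2\iota}\to0,\qquad\frac{\E\chi(X/u)^4}{n\sigma_n^4}\le\frac{C\eta^{-4/3-4\iota}}n\to0 .
\]
The first relation makes the bias negligible. The second gives Lyapunov's condition and $\widetilde s_n/(u\sigma_n)\to1$ in probability. This proves the normal limit. By (\ref{mom}),
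\[
\sigma_n/\sqrt n\le Cn^{-1/2+(1+2\delta)\pi^{-1}\arcsin(2/p-1)},
\]
which has the stated order when $p$ is close to $\alpha$.\eop

\section{Concluding notes}

Theorem \ref{T2} gives asymptotic normality for every $F$ and $k$ satisfying (\ref{third}) and (\ref{window}), and for much larger $k$ when the tail has further terms. Theorems \ref{T1} and \ref{T4} show that the same construction works when no fixed number of terms is adequate.

For $m=2$, (\ref{var}) differs from the variance stated by Brahimi \textit{et al.} (2012). At $\alpha=1.5$ and $\beta=3$ the two values are $117.2$ and $628$. We do not claim this as a gain over their estimator. Their proof discards a term, $T_{2n}$, after showing that one of its factors is $1+o_p(1)$, whereas $1+o_p(k^{-1/2})$ would be needed. None of their results is used here.

Some questions remain open. We have not proved a normal limit for the ridge estimator itself under (\ref{M}), and we do not know whether the logarithm in Theorem \ref{T4}(b) is necessary. The powers of $L$ in (\ref{tune}) were chosen to keep the proof short. Data-driven tuning and numerical performance have not been studied.

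\appendix
\section{Appendix}
\subsection{Auxiliary results}

\begin{lemma}\label{L1}
Let $B$ be analytic and bounded by $1$ on $\re z\ge0$, real on the real axis and of modulus one on the imaginary axis, with $B(\kappa)\ne0$. There is $\phi\in\mathbb H$ with $\Pi_\phi=B/B(\kappa)$, and $\|\phi\|^2=(B(\kappa)^{-2}-1)/(2-p)$.
\end{lemma}

\noindent\textbf{Proof.} Let $\Pi:=B/B(\kappa)$. The function $(1-\Pi(z))/(z-\kappa)$ belongs to the Hardy space $H^2$ of the half-plane. By the Paley--Wiener theorem it equals $\mathcal L\phi$ for some $\phi\in\mathbb H$. The formulas of Plancherel and Poisson give
\[
\|\phi\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{|1-\Pi(iy)|^2}{y^2+\kappa^2}dy=\frac{1-2\Pi(\kappa)+B(\kappa)^{-2}}{2\kappa},
\]
and $\Pi(\kappa)=1$.\eop

\begin{lemma}\label{L2}
(a) For a decaying exponential polynomial $w$, let $C_w\phi:=-w(0)\phi+(\kappa w-w')*\phi$, with convolution on $(0,\infty)$. Then $H_fw=C_w^*f$.

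(b) Let $P$ be a power sum, $\Lambda:=\Lambda_p(P)$, $q:=f_P$, $z_j:=a_j-b$ and
\[
B(z):=\prod_{j=1}^m\frac{z-z_j}{z+\overline z_j}.
\]
Define $\phi^*$ and $\psi$ by $\Pi_{\phi^*}=B/B(\kappa)$ and $\Pi_\psi=\Pi_{\phi^*}^2$. Then
\[
\|\phi^*\|^2=\frac{\Lambda^2-1}{2-p},\qquad\|\psi\|^2=\frac{\Lambda^4-1}{2-p},
\]
and, for every $f$ for which $H_f$ is defined,
\[
\|r_f(\phi^*)\|\le\Lambda\|f-q\|,\qquad T_f(\phi^*)=\mathcal I(q)+\langle f-q,\psi\rangle .
\]
\end{lemma}

\noindent\textbf{Proof.} Integration by parts gives
\[
H_fw(t)=-w(0)f(t)+\int_0^\infty(\kappa w-w')(v)f(t+v)dv,
\]
which is (a).

In (b), $|B(\kappa)|=1/\Lambda$, so the norms follow from Lemma \ref{L1} applied to $B$ and $B^2$. The transforms $\mathcal L\phi^*$ and $\mathcal L\psi$ are rational, vanish at infinity and have poles only at the $-\overline z_j$. Thus $\phi^*$ and $\psi$ are decaying exponential polynomials. By (\ref{exp}) and its derivatives in $z$, we have $r_q(\phi^*)=0$ and $T_q(\phi^*)=\mathcal I(q)$.

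The operator $A:=1+C_{\phi^*}$ multiplies Laplace transforms by $\Pi_{\phi^*}$. Hence $\|A\|=\Lambda$ and $\phi^*+A\phi^*=\psi$. By (a), $r_f(\phi^*)=A^*f$, and so $T_f(\phi^*)=\langle f,\psi\rangle$. Subtracting the same identities for $q$ completes the proof.\eop

\begin{lemma}\label{L3}
Let $\phi=H_{\hf}w+g$ with $w,g\in\mathbb H$, and put $\Delta:=\eps^{-1}\|r_{\hf}(\phi)\|+\eps\|w\|+\|g\|$. Then
\[
\|\hp-\phi\|\le\Delta,\qquad|T_{\hf}(\hp)-T_{\hf}(\phi)|\le2\eps\Delta^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} Drop the subscript $\hf$ and put $R:=(H^2+\eps^2)^{-1}$. Substituting $\hf=r(\phi)-H\phi$ in (\ref{ridge}) gives
\[
\hp-\phi=-R\{Hr(\phi)+\eps^2Hw+\eps^2g\},\qquad r(\hp)=\eps^2R\{r(\phi)-H^2w-Hg\}.
\]
By the spectral theorem, $\eps^2R$, $\eps RH$ and $RH^2$ are contractions. So $\|\hp-\phi\|\le\Delta$ and $\|r(\hp)\|\le\eps\Delta$. Also $\|r(\phi)\|\le\eps\Delta$. Since $H$ is self-adjoint,
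\[
T(\hp)-T(\phi)=\langle r(\hp)+r(\phi),\hp-\phi\rangle,
\]
and the result follows.\eop

\begin{lemma}\label{L4}
We have $\sup_{z\ge1}|B_\eta(z)|\le C\eta$. Moreover $B_\eta(x)\asymp\eta^{(2/\pi)\arcsin x}$, uniformly in $\eta$ and in $x$ in compact subsets of $[0,1)$.
\end{lemma}

\noindent\textbf{Proof.} Write $v_j=(j+\frac12)h$, so that $\eta=e^{-\pi^2/(2h)}$. The function $\log\frac{\cosh v+x}{\cosh v-x}$ decreases in $v\ge0$. Its integral over $(0,\infty)$ is $\pi\arcsin x$, as differentiation in $x$ shows. Hence $-\log B_\eta(x)=(\pi/h)\arcsin x+O(1)$, which is the second claim.

For the first, let $\ell(v):=\log\coth(|v|/2)=2\sum_{l\text{ odd}}e^{-l|v|}/l$, the sum being over positive $l$. Since $\frac{\cosh v-\cosh y}{\cosh v+\cosh y}=\tanh\frac{v+y}2\tanh\frac{v-y}2$,
\[
-\log|B_\eta(\cosh y)|=\sum_{j\in\mathbb Z}\ell\big((j+\tfrac12)h-y\big).
\]
This function of $y$ is even, $h$-periodic and convex on $(-h/2,h/2)$. Its minimum is at $y=0$ and equals
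\[
\sum_{l\text{ odd}}\frac2{l\sinh(lh/2)}=\frac{\pi^2}{2h}+O(1),
\]
where we used $0\le1/v-1/\sinh v\le\min(v,1/v)$.\eop

\subsection{The third-order condition}

\begin{lemma}\label{L5}
Conditions (\ref{third}) and (\ref{window}) imply (C) with exponents $(\alpha,\beta)$ and $s_n\asymp|A_1(n/k)|$.
\end{lemma}

\noindent\textbf{Proof.} Apply the uniform inequality for second-order extended regular variation (de Haan and Ferreira, 2006, Theorem B.3.10) to $\pm(\log U(t)-\alpha^{-1}\log t)$. As $\rho_1<0$, it provides $A\sim A_1$ such that, uniformly in $x\ge1/8$,
\[
\log\frac{U(tx)}{U(t)}=\frac{\log x}\alpha+A(t)\frac{x^{\rho_1}-1}{\rho_1}+O\big(|A_1A_2|(t)\big).
\]
Let $t=n/k$ and $\delta_n:=(A_1^2+|A_1A_2|)(t)=o(k^{-1/2})$. For $y\ge1/2$ put
\[
x_\pm:=y^\alpha\exp\Big\{-\alpha A(t)\frac{y^{\alpha-\beta}-1}{\rho_1}\pm C\delta_n\Big\}.
\]
For a large fixed $C$ and all large $n$, the expansion gives $U(tx_-)<u_ny<U(tx_+)$ for every $y\ge1/2$. Hence $1/x_+\le t\Fb(u_ny)\le1/x_-$. It follows that, uniformly in $y\ge1/2$,
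\[
\frac nk\Fb(u_ny)=y^{-\alpha}\Big\{1+\alpha A(t)\frac{y^{\alpha-\beta}-1}{\rho_1}+O(\delta_n)\Big\}.
\]
This is the first part of (\ref{C}), with $\gamma=\alpha$. The two coefficients are $1+o(1)$ and $\alpha A(t)/\rho_1$. So $s_n\asymp|A_1(t)|$, and $\sqrt k\,s_n\to\infty$ by (\ref{window}).\eop

\end{document}
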